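\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dW}{d_{\mathcal W}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{An Elementary Proof of the Convergence Rate\\
in Transportation of Measure Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the rate of convergence of the
Fr\'echet least squares estimator in the multivariate distributional regression
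model of Ghodrati and Panaretos. The proof uses convexity, symmetrisation and
Taylor's formula, and needs no entropy bound or theory of M-estimation. For
regression maps of H\"older smoothness $\beta$, it yields all three rates in
their theorem, in expectation and in a stronger norm, and it improves the third.
The theorem as printed assigns smoothness $\beta$ to the potentials instead of
the maps. In that form we prove its third case and show that its first two cases
are false. All three cases hold in the printed form if the covariate measures
have uniformly bounded densities, since the same argument then gives the rate
$N^{-1/2}$ in every dimension.

\medskip\noindent
\textbf{AMS subject classifications:} Primary 62R20; secondary 62G08, 62G20.\\
\textbf{Keywords:} distributional regression, optimal transport, rate of
convergence.
\end{abstract}

\section{Introduction}

When covariates and responses are probability distributions, optimal transport
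suggests a regression model in which the response is the image of the covariate
under an unknown optimal map, followed by a random one. Ghodrati and Panaretos
\cite{GP22} introduced this model on the real line, where quantile functions
make the loss exactly quadratic, and studied its minimax rate in \cite{GPmin}.
Chen et al.\ \cite{CLBL} extended it to several univariate predictors. In higher
dimensions the loss need not even be convex in the map. The main theorem of
Ghodrati and Panaretos \cite[Theorem 4.8]{GP} states a rate of convergence in
this setting, and theirs is the only argument for it that we know. It combines
uniqueness and characterisation theorems for Fr\'echet means, the variance
inequality of Chewi et al.\ \cite{CMRS}, and a gradient estimate of Gunsilius
\cite{Gun} with three results from van der Vaart and Wellner \cite{VW}: the
bracketing entropy of H\"older balls, a maximal inequality, and the rate theorem
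for M-estimators.

In this paper we derive the rate without invoking any of these results. The key
step is to bound the excess loss of \emph{each observation} from below by an
integral $\int\ell(x,T(x))\diff\mu(x)$, where $\ell$ is Lipschitz in its second
argument and has an exactly quadratic mean. Optimal transport plays no further
part. Symmetrisation replaces $\ell$ by a linear function, and a second moment
computation for piecewise polynomials finishes the proof.

The statement needs one correction. The exponents in \cite{GP} are those of a
$\beta$-smooth map, but the hypothesis there is placed on the potential, and the
map has one derivative fewer. We prove the stated rates for $\beta$-smooth maps,
and the corresponding rates under the hypotheses exactly as printed. A
counterexample shows that the correction is unavoidable in the first two of the
three cases. We also show that it becomes unnecessary when the covariate
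densities are uniformly bounded.

Several ideas are borrowed, and we prove each in the form needed. The lower
bound on the loss uses the calculation behind the variance inequality
\cite[Theorem 6]{CMRS}, before any averaging over the noise, together with a
coupling version of the stability bound of Manole et al.\
\cite[Theorem 6]{MBNW} (see also Balakrishnan and Manole \cite{BM}).
Localisation by a negative quadratic term follows Liang et al.\ \cite{LRS} and
Kanade et al.\ \cite{KRV}. The linearisation adapts the contraction argument of
Maurer \cite{Mau}, which extends one of Meir and Zhang \cite{MZ}. The last step
is a linear form of chaining, with piecewise polynomials as in Birman and
Solomjak \cite{BS}.

\section{Optimal Transport Preliminaries and Notation}\label{sec:background}

Throughout, $\Omega\subset\R^d$ is compact and convex with non-empty interior,
and $\Pi$ is the nearest-point projection onto $\Omega$. We write $T\#\mu$ for
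the law of $T(X)$ when $X\sim\mu$. For compactly supported probability measures,
\[
\dW^2(\mu,\nu)=\min\{\E\norm{Y-Y'}^2: Y\sim\mu,\ Y'\sim\nu\},
\]
and the minimum is attained \cite[Theorem 4.1]{Vil}. The probability measures on
$\Omega$, with this metric, form the space $\mathcal W_2(\Omega)$.

For bounded measurable maps $S,S'$, there are $X,X'$, each with law $\mu$, such
that
\begin{equation}\label{lift}
\dW^2(S\#\mu,S'\#\mu)=\E\norm{S(X)-S'(X')}^2 .
\end{equation}
Indeed, take an optimal pair $(Y,Y')$, and draw $X$ and $X'$ from $\mu$
conditioned on $S=Y$ and on $S'=Y'$ respectively.

\paragraph{Notation.}
The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$ independent of the
sample size and of the scale indices, and $a\asymp b$ means
$a\lesssim b\lesssim a$. Open balls are written $B(z,r)$. As in \cite{GP}, the
H\"older norm of order $m>0$ on $\Omega$ is
\[
\norm{f}_{C^m}=\max_{|\mathbf k|\le\lfloor m\rfloor}\norm{D^{\mathbf k}f}_\infty
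+\max_{|\mathbf k|=\lfloor m\rfloor}\sup_{x\ne y}
\frac{|D^{\mathbf k}f(x)-D^{\mathbf k}f(y)|}{\norm{x-y}^{m-\lfloor m\rfloor}},
\]
and $C^m_R$ is the closed ball of radius $R$. For maps, these notions apply to
each coordinate.

\section{The Model and Identifiability}

Fix $L>0$. Let $\Phi_a$ consist of the twice differentiable
$\varphi:\R^d\to\R$ with $aI\preceq\nabla^2\varphi\preceq LI$, and put
$\Phi=\bigcup_{a>0}\Phi_a$. Let $\mathcal T$ consist of the maps
$\Omega\to\Omega$ of the form $\nabla\varphi$ with $\varphi\in\Phi$. Estimators
may take values in the larger class $\mathcal G$ of all maps
$\nabla\varphi:\Omega\to\R^d$ with $\varphi$ convex and continuously
differentiable on $\Omega$.

We observe pairs $(\mu_i,\nu_i)$ with
\[
\nu_i=T_{\epsilon_i}\#(T_0\#\mu_i),\qquad i=1,\dots,N,
\]
where the $(\mu_i,T_{\epsilon_i})$ are independent copies of
$(\mu,T_\epsilon)$. The covariate $\mu$ has law $P_M$ on $\mathcal W_2(\Omega)$
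and mean measure $Q=\E\mu$. The assumptions are those of \cite{GP}.

\begin{assumption}\label{A1}
Every measure in the support of $P_M$ has a Lebesgue density.
\end{assumption}

\begin{assumption}\label{A2}
$T_0\in\mathcal T$. We write $T_0=\nabla\varphi_0$ with
$\varphi_0\in\Phi_{\alpha_0}$ and $\alpha_0>0$.
\end{assumption}

\begin{assumption}\label{A3}
The noise $T_\epsilon=\nabla\psi$ takes values in $\mathcal T$, is independent
of $\mu$, and satisfies $\E T_\epsilon=\id$ on $\Omega$.
\end{assumption}

Independence of $T_\epsilon$ and $\mu$ is implicit in \cite{GP}, where it is
used in the proof of Theorem 3.4. Our upper bounds do not need Assumption
\ref{A1}, but the counterexample will respect it.

Let $\alpha$ be the largest number in $(0,1]$ for which $\psi$ is
$\alpha$-strongly convex on $\Omega$, and set
\[
\lambda=1+\frac{2L}{\alpha_0},\qquad \kappa=\frac{\E\alpha}{8\lambda^2}>0 .
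\]
The empirical and population criteria are
\[
M_N(T)=\frac1{2N}\sum_{i=1}^N\dW^2(T\#\mu_i,\nu_i),\qquad M(T)=\E M_N(T).
\]
On the way to the rate we obtain a quantitative form of
\cite[Theorem 3.4]{GP} for compact domains.

\begin{theorem}[Identifiability]\label{thm:id}
Under Assumptions \ref{A2} and \ref{A3}, every $T\in\mathcal G$ satisfies
\[
M(T)-M(T_0)\ge2\kappa\norm{T-T_0}^2_{L^2(Q)} .
\]
\end{theorem}

\section{Statistical Analysis}

\begin{definition}
Let $T_0\in\mathcal C\subset\mathcal G$. A \emph{least squares estimator over}
$\mathcal C$ is a measurable function $\hat T_N$ of the data, with values in
$\mathcal C$, such that $M_N(\hat T_N)\le M_N(T_0)$.
\end{definition}

Any measurable choice of minimiser of $M_N$ over $\mathcal C$ qualifies. The
error is measured in \cite{GP} by
\[
\rho^2(T,T_0)=\int\dW^2(T\#\mu,T_0\#\mu)\diff P_M(\mu).
\]
The coupling $(T(X),T_0(X))$ shows that $\rho(T,T_0)\le\norm{T-T_0}_{L^2(Q)}$.

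\begin{theorem}[Rate of Convergence]\label{thm:rate}
Let Assumptions \ref{A2} and \ref{A3} hold, let $\mathcal C$ be bounded in $C^m$
for some $m>0$, and let $\hat T_N$ be a least squares estimator over
$\mathcal C$. Then, for $N\ge2$,
\[
\E\norm{\hat T_N-T_0}^2_{L^2(Q)}\lesssim r_N(m)^{-2},\qquad
r_N(m)=\begin{cases}
N^{m/(2m+d)}&\text{if }m>d/2,\\
N^{1/4}(\log N)^{-1/2}&\text{if }m=d/2,\\
N^{m/(2d)}&\text{if }m<d/2,
\end{cases}
\]
with a constant that does not depend on $P_M$. In particular,
$r_N(m)\rho(\hat T_N,T_0)=O_{\mathbb P}(1)$.
\end{theorem}

We now compare this with \cite[Theorem 4.8]{GP}. Fix $\beta>2$ and $\gamma,R>0$
with $\lfloor\beta+\gamma\rfloor=\lfloor\beta\rfloor$, so that $\gamma<1$. The
class used there is
\[
\mathcal T_{\beta,\gamma,R}
=\{\nabla\varphi:\varphi\in\Phi\cap C_R^{\beta+\gamma}\}.
\]
(The definition in \cite{GP} takes the $C^\beta$-closure of the ball, which is
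the ball itself.) The estimator $\hat T_{N,(\beta,\gamma,R)}$ is a minimiser of
$M_N$ over this class, or a uniform limit of a minimising sequence. That theorem
asserts that $r_N^*\rho(\hat T_{N,(\beta,\gamma,R)},T_0)=O_{\mathbb P}(1)$
whenever Assumptions \ref{A1}--\ref{A3} hold and
$T_0\in\mathcal T_{\beta,\gamma,R}$, where
\[
r_N^*=\begin{cases}
N^{\beta/(2\beta+d)}&\text{if }\beta>d/2,\\
N^{1/4}(\log N)^{-1/2}&\text{if }\beta=d/2,\\
N^{1/(\beta(2\beta+d))}&\text{if }\beta<d/2.
\end{cases}
\]

\begin{corollary}\label{cor}
Let Assumptions \ref{A2} and \ref{A3} hold.
\begin{enumerate}
\item[(i)] A least squares estimator over a class of maps bounded in $C^\beta$
satisfies $r_N^*\rho(\hat T_N,T_0)=O_{\mathbb P}(1)$ in all three cases.
\item[(ii)] If $T_0\in\mathcal T_{\beta,\gamma,R}$, then
$r_N(\beta+\gamma-1)\,\rho(\hat T_{N,(\beta,\gamma,R)},T_0)=O_{\mathbb P}(1)$.
When $\beta<d/2$, this is stronger than the assertion of \cite{GP}.
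\end{enumerate}
\end{corollary}

When $\beta\ge d/2$, part (ii) is weaker than the printed assertion. The next
result shows that this assertion is then false.

\begin{theorem}[Lower Bound]\label{thm:lower}
Put $m=\beta+\gamma-1$. Suppose that $L>1$ and that $R$ exceeds the
$C^{\beta+\gamma}$ norm of $x\mapsto\norm{x}^2/2$. There are laws of $\mu$ and
$T_\epsilon$, satisfying Assumptions \ref{A1} and \ref{A3}, with the following
property. For any sequence of $\mathcal G$-valued estimators $\tilde T_N$, there
is a fixed $T_0\in\mathcal T\cap\mathcal T_{\beta,\gamma,R}$ such that
\[
N^a\rho(\tilde T_N,T_0)\ne O_{\mathbb P}(1)
\qquad\text{for every }a>\frac{m}{2m+d}.
\]
\end{theorem}

\begin{remark}[Smoothness of maps and of potentials]
Here $m<\beta$. If $\beta\ge d/2$, it follows that $r_N^*\gtrsim N^a$ for some
$a>m/(2m+d)$, so Theorem \ref{thm:lower} rules out the rate $r_N^*$. It also
shows that the exponent in Corollary \ref{cor}(ii) is optimal when $m\ge d/2$.
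We make no optimality claim for $m<d/2$.

The discrepancy comes from the entropy calculation in \cite{GP}. The
\emph{squared} distance between two losses is bounded there by the distance
between their potentials, but brackets are then transferred as if the square
were absent. This assigns the entropy exponent $d/\beta$ of the potentials to
the losses.
\end{remark}

\section{Bounded Density Case}

The covariates in Theorem \ref{thm:lower} concentrate mass on very small balls.
Once such concentration is excluded, no H\"older condition is needed.

\begin{theorem}[Parametric Rate]\label{thm:param}
Let Assumptions \ref{A2} and \ref{A3} hold. Suppose that $\mu$ has a jointly
measurable density $p_\mu$ with respect to $Q$, and that
$\chi=\E\int p_\mu^2\diff Q<\infty$. Then a least squares estimator over any
uniformly bounded class satisfies
\[
\E\norm{\hat T_N-T_0}^2_{L^2(Q)}\lesssim\chi/N .
\]
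\end{theorem}

If the Lebesgue densities $f_\mu$ are bounded by a constant $C$, then
$\chi=\int\E f_\mu^2/\E f_\mu\diff x\le C\operatorname{vol}(\Omega)$, with
$0/0=0$. For such covariates, all three cases of \cite[Theorem 4.8]{GP}
therefore hold as printed, even with $N^{1/2}$ in place of $r_N^*$.

\begin{remark}[The case $d=1$]
Theorem \ref{thm:param} is compatible with the minimax rate $N^{-1/3}$ of
\cite{GPmin}. That lower bound uses point masses as covariates, and these have
no density with respect to their mean measure.
\end{remark}

\section{Proofs}

The proof of Theorem \ref{thm:rate} rests on three lemmas. The first is the
stability bound of \cite{MBNW} in coupling form.

\begin{lemma}\label{lem:stab}
If $T\in\mathcal G$ and $X,X'$ both have law $\mu\in\mathcal W_2(\Omega)$, then
\[
\norm{T-T_0}^2_{L^2(\mu)}\le\lambda^2\,\E\norm{T(X)-T_0(X')}^2 .
\]
\end{lemma}

\begin{proof}
Write $T=\nabla\varphi$ and add the inequalities
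\begin{align*}
\varphi(X')-\varphi(X)&\ge\langle T(X),X'-X\rangle,\\
\varphi_0(X)-\varphi_0(X')&\ge\langle T_0(X'),X-X'\rangle
+\tfrac{\alpha_0}2\norm{X-X'}^2 .
\end{align*}
The left sides have mean zero, so
$\frac{\alpha_0}2\E\norm{X-X'}^2\le\E\langle T(X)-T_0(X'),X-X'\rangle$.
By Cauchy--Schwarz,
$\norm{X-X'}_{L^2}\le(2/\alpha_0)\norm{T(X)-T_0(X')}_{L^2}$. To conclude, use
$\norm{T(X)-T_0(X)}\le\norm{T(X)-T_0(X')}+L\norm{X-X'}$.
\end{proof}

Put $g(u)=\norm{u}^2/2-\psi(u)$, and define the random function
\[
\ell(x,y)=g(\Pi y)-g(T_0(x))+\frac{\alpha}{4\lambda^2}\norm{y-T_0(x)}^2,
\qquad x\in\Omega,\ y\in\R^d .
\]
On the convex set $\Omega$, the gradient $\nabla g=\id-T_\epsilon$ has mean zero
and norm at most $\operatorname{diam}(\Omega)$. Integrating it along segments
gives
\begin{equation}\label{mean}
\E\,\ell(x,y)=2\kappa\norm{y-T_0(x)}^2 .
\end{equation}
Likewise, since $\Pi$ is $1$-Lipschitz, whenever $y,y'$ and $T_0(x)$ have norm
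at most $b$,
\begin{equation}\label{lip}
|\ell(x,y)-\ell(x,y')|\le(\operatorname{diam}(\Omega)+b)\norm{y-y'} .
\end{equation}

\begin{lemma}\label{lem:loss}
For every realisation of $(\mu,T_\epsilon)$, with
$\nu=T_\epsilon\#(T_0\#\mu)$, and every $T\in\mathcal G$,
\[
\tfrac12\dW^2(T\#\mu,\nu)-\tfrac12\dW^2(T_0\#\mu,\nu)
\ge\int\ell(x,T(x))\diff\mu(x).
\]
\end{lemma}

\begin{proof}
Let $u\in\Omega$ and $y\in\R^d$, and set $v=\Pi y$ and $z=\nabla\psi(u)$. As
$z\in\Omega$, we have $\norm{y-z}^2\ge\norm{y-v}^2+\norm{v-z}^2$. Hence
\begin{align*}
\tfrac12\norm{y-z}^2-\tfrac12\norm{u-z}^2
&\ge\tfrac12\norm{y-v}^2+g(v)-g(u)
+\big[\psi(v)-\psi(u)-\langle z,v-u\rangle\big]\\
&\ge g(v)-g(u)+\tfrac\alpha4\norm{y-u}^2,
\end{align*}
because the bracket is at least $\frac\alpha2\norm{v-u}^2$ and $\alpha\le1$.

Choose $X,X'$ as in \eqref{lift} for the maps $T$ and $T_\epsilon\circ T_0$.
Substitute $y=T(X)$ and $u=T_0(X')$, and average over $(X,X')$. On the left,
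$\norm{y-z}^2$ has mean $\dW^2(T\#\mu,\nu)$, and $\norm{u-z}^2$ has mean at
least $\dW^2(T_0\#\mu,\nu)$. On the right, apply Lemma \ref{lem:stab} to the
last term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Take expectations in Lemma \ref{lem:loss}, using \eqref{mean} and the
independence of $\mu$ and $T_\epsilon$.
\end{proof}

The next lemma combines symmetrisation with the argument of \cite{Mau}. All
functions in it are continuous on a separable metric space and have integrable
supremum norm.

\begin{lemma}\label{lem:compare}
Let $(Z_i,G_i)$ be independent pairs, where $G_i$ is a random function, and let
$F_i$ be a random function determined by $Z_i$. Suppose that $G_i$ and $-G_i$
have the same law given $Z_i$, and that
\[
F_i(s)-F_i(t)\le\E\big[\,|G_i(s)-G_i(t)|\,\big|\,Z_i\big]
\qquad\text{for all }s,t.
\]
Then, for any deterministic function $q$,
\[
\E\sup\Big\{\frac1N\sum_{i=1}^N(\E F_i-F_i)-q\Big\}
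\le\E\sup\Big\{\frac2N\sum_{i=1}^NG_i-q\Big\}.
\]
\end{lemma}

\begin{proof}
Take independent copies $F_i'$ and independent uniform signs $\sigma_i$. By
Jensen's inequality and the symmetry of $F_i'-F_i$, the left side is at most
\[
\E\sup\Big\{\frac1N\sum_i\sigma_i(F_i'-F_i)-q\Big\}
\le\E\sup\Big\{\frac2N\sum_i\sigma_iF_i-q\Big\},
\]
where we have split $q$ into two halves. Now replace $\sigma_iF_i$ by $G_i$, one
index at a time. Factor out $2/N$, and condition on $Z_i$ and on all variables
with other indices. The remaining terms then form a fixed function $A$, and
\begin{align*}
2\E\sup\{A+\sigma_iF_i\}
&=\sup_{s,t}\{A(s)+A(t)+F_i(s)-F_i(t)\}\\
&\le\E\sup_{s,t}\{A(s)+A(t)+|G_i(s)-G_i(t)|\}=2\E\sup\{A+G_i\}.
\end{align*}
For the last equality, remove the absolute value by exchanging $s$ and $t$, and
use the symmetry of $G_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $\ell_i$ be the function $\ell$ built from $T_{\epsilon_i}$, and put
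$F_i(T)=\int\ell_i(x,T(x))\diff\mu_i(x)$ and
$q(T)=\kappa\norm{T-T_0}^2_{L^2(Q)}$. Then $\E F_i=2q$ by \eqref{mean}, and
$\sum_iF_i(\hat T_N)\le0$ by Lemma \ref{lem:loss}. Therefore
\begin{equation}\label{basic}
q(\hat T_N)\le\frac1N\sum_{i=1}^N(\E F_i-F_i)(\hat T_N)-q(\hat T_N).
\end{equation}

Let $b$ be a uniform bound for the maps in $\mathcal C$. Given
$Z_i=(\mu_i,T_{\epsilon_i})$, draw $X_i\sim\mu_i$, so that the $X_i$ are
unconditionally i.i.d.\ with law $Q$. Independently draw
$\xi_i\sim N(0,\tau^2I)$, with
$\tau=\sqrt{\pi/2}\,(\operatorname{diam}(\Omega)+b)$. The right side of
\eqref{lip} then equals $\E|\langle\xi_i,y-y'\rangle|$. So Lemma
\ref{lem:compare} applies on $\mathcal C$, equipped with the uniform metric, to
$G_i(T)=\langle\xi_i,(T-T_0)(X_i)\rangle$. With \eqref{basic}, it gives
\begin{equation}\label{linear}
\E q(\hat T_N)\le
\E\sup_{f\in\mathcal C-T_0}\big\{W(f)-\kappa\norm{f}^2_{L^2(Q)}\big\},
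\qquad W(f)=\frac2N\sum_{i=1}^N\langle\xi_i,f(X_i)\rangle .
\end{equation}
The functional $W$ is linear, and $\E W(f)^2=4\tau^2\norm{f}^2_{L^2(Q)}/N$.

Let $V_j$ be the space of maps $\Omega\to\R^d$ that are polynomial of degree at
most $\lfloor m\rfloor$ on each half-open dyadic cube of side $2^{-j}$. These
spaces are nested, and $\dim V_j\lesssim2^{jd}$. Put
$w_j=(\sum_eW(e)^2)^{1/2}$, where $e$ runs over an orthonormal basis of $V_j$ in
$L^2(Q)$. The $Q$-null elements of $V_j$ form a finite-dimensional space, so
almost surely $W$ vanishes on all of them. Thus
\[
|W(v)|\le w_j\norm{v}_{L^2(Q)}\quad\text{for all }v\in V_j,
\qquad \E w_j^2\lesssim2^{jd}/N .
\]
For $f\in\mathcal C-T_0$, Taylor expansion at one point of $\Omega$ in each cube
gives $f_j\in V_j$ with $\norm{f-f_j}_\infty\lesssim2^{-jm}$, uniformly in $f$.
For integers $0\le k\le J$, it follows that
\begin{align*}
W(f)&=W(f_k)+\sum_{j=k+1}^JW(f_j-f_{j-1})+W(f-f_J)\\
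&\le w_k\norm{f}_{L^2(Q)}+C\sum_{j=k}^J2^{-jm}w_j
+\frac{C2^{-Jm}}N\sum_{i=1}^N\norm{\xi_i}.
\end{align*}
Insert this in \eqref{linear} and use $w_kt-\kappa t^2\le w_k^2/(4\kappa)$:
\[
\E\norm{\hat T_N-T_0}^2_{L^2(Q)}\lesssim
\frac{2^{kd}}N+\frac1{\sqrt N}\sum_{j=k}^J2^{j(d/2-m)}+2^{-Jm}.
\]
If $m>d/2$, take $2^k\asymp N^{1/(2m+d)}$ and let $J\to\infty$, which gives the
order $N^{-2m/(2m+d)}$. Otherwise take $k=0$ and $2^J\asymp N^{1/d}$. This gives
$N^{-1/2}\log N$ if $m=d/2$, and $N^{-m/d}$ if $m<d/2$. The statement about
$\rho$ follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For (i), apply Theorem \ref{thm:rate} with $m=\beta$. For (ii), take
$m=\beta+\gamma-1$ and
$\mathcal C=\{\nabla\varphi:\varphi\in C_R^{\beta+\gamma}\text{ convex}\}$. This
class is bounded in $C^m$, and it is uniformly closed by the Arzel\`a--Ascoli
theorem. Since $M_N$ is continuous under uniform convergence,
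$\hat T_{N,(\beta,\gamma,R)}$ is a least squares estimator over $\mathcal C$. In
both parts, $\beta<d/2$ implies $1<m<d/2$, and then
$m/(2d)>1/(2d)>1/(\beta(2\beta+d))$.
\end{proof}

For the lower bound we embed ordinary regression in the model. This is done in
\cite{GPmin} with point masses, which Assumption \ref{A1} excludes, so we use
small balls at infinitely many scales. The testing step is Assouad's \cite{Ass}.
The passage to a single $T_0$ by random signs and Fatou's lemma follows the
method of \cite{AL,AGK}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The covariates.} For a small $s_0\le1$, choose disjoint balls
$B(z_j,s_j)\subset\Omega$ with $s_j=s_02^{-j}$, $j\ge1$. Put $h_j=s_j2^{-j^2}$.
Inside $B(z_j,s_j/2)$ choose $n_j\asymp2^{dj^2}$ disjoint balls
$B(z_{jk},h_j)$, and let $U_{jk}$ be the uniform law on $B(z_{jk},h_j/2)$. With
independent $K_j$ uniform on $\{1,\dots,n_j\}$, set
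\[
\mu=\sum_{j\ge1}2^{-j}U_{jK_j},\qquad\text{so that}\qquad
Q=\sum_{j\ge1}\frac{2^{-j}}{n_j}\sum_{k=1}^{n_j}U_{jk}.
\]
The map $(K_j)_j\mapsto\mu$ is continuous from a compact product space into
$\mathcal W_2(\Omega)$. Its image is therefore closed, and it consists of
absolutely continuous measures. Hence Assumption \ref{A1} holds.

\emph{The maps.} Fix a smooth function $\eta$, compactly supported in $B(0,1)$,
with $\eta(x)=x_1$ on $B(0,1/2)$. Let $\theta=(\theta_{jk})$ be an array of
signs. Let the $\zeta_j$ be independent of each other and of $\mu$, with density
$\cos^2(\pi t/2)$ on $[-1,1]$. Define $T_\theta=\nabla\varphi_\theta$ and
$T_\epsilon=\nabla\psi$ by
\begin{align*}
\varphi_\theta(x)&=\tfrac12\norm{x}^2
+c\sum_{j,k}\theta_{jk}h_j^{m+1}\eta\big((x-z_{jk})/h_j\big),\\
\psi(x)&=\tfrac12\norm{x}^2
+c\sum_j\zeta_js_j^{m+1}\eta\big((x-z_j)/s_j\big).
\end{align*}
The number $m+1=\beta+\gamma$ exceeds $2$ and is not an integer. In each series
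the terms have disjoint supports, and their derivatives up to order
$\lfloor m+1\rfloor$ tend uniformly to zero. The top-order H\"older seminorm of
each term is at most that of $\eta$, and any two points meet at most two
supports. Both series thus have $C^{m+1}(\R^d)$ norm bounded uniformly in
$\theta$ and $\zeta$.

For a sufficiently small $c\in(0,1/2]$, both potentials consequently lie in
$\Phi_{1/2}\cap C_R^{\beta+\gamma}$. Their gradients are injective and fix every
point outside $\Omega$, so they map $\Omega$ into itself. Thus
$T_\theta\in\mathcal T\cap\mathcal T_{\beta,\gamma,R}$, and Assumption \ref{A3}
holds because $\E\zeta_j=0$.

\emph{Testing one sign.} Let $e_1$ be the first coordinate vector. The map
$T_\theta$ translates $B(z_{jk},h_j/2)$ by $c\theta_{jk}h_j^me_1$. The image
lies in $B(z_{jk},h_j)\subset B(z_j,s_j/2)$, where $T_\epsilon$ is translation
by $c\zeta_js_j^me_1$. When $T_0=T_\theta$, an observation $(\mu,\nu)$ is
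therefore a function, not depending on $\theta$, of the independent pairs
\[
(K_j,\ \zeta_j+t_j\theta_{jK_j}),\quad j\ge1,
\qquad\text{where }t_j=(h_j/s_j)^m=2^{-mj^2}.
\]
We use the squared Hellinger distance
$H^2=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$. It is subadditive over
independent coordinates, and $H$ bounds the total variation distance.

Flipping $\theta_{jk}$ affects only the $j$th pair, whose second coordinate it
shifts by $2t_j$ on the event $K_j=k$. The square root of the density of
$\zeta_j$ is Lipschitz on $\R$, and its derivative has $L^2$ norm $\pi/2$. Hence
$H^2\le\pi^2t_j^2/n_j$ for one observation. For large $j$, take the sample size
\[
N_j=\big\lfloor n_j/(4\pi^2t_j^2)\big\rfloor\asymp2^{(2m+d)j^2}.
\]
The two laws of the sample are then within $1/2$ in total variation. If the
signs are drawn independently and uniformly, any guess of $\theta_{jk}$ from
$N_j$ observations is thus wrong with probability at least $1/4$.

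\emph{Conclusion.} Guess $\theta_{jk}$ by the sign of
$\int\langle\tilde T_{N_j}(x)-x,e_1\rangle\diff U_{jk}(x)$, counting zero as
positive. Let $\delta_j$ be the proportion of wrong guesses at level $j$. Since
$\delta_j\le1$ and $\E\delta_j\ge1/4$, the average over $\theta$ of
$\mathbb P_\theta(\delta_j\ge1/8)$ is at least $1/8$. By the reverse Fatou
lemma, some fixed $\theta$ satisfies
\[
\limsup_{j\to\infty}\mathbb P_\theta(\delta_j\ge1/8)\ge1/8 .
\]
Take $T_0=T_\theta$. A wrong guess forces
$\norm{\tilde T_{N_j}-T_0}_{L^2(U_{jk})}\ge ch_j^m$. By \eqref{lift} and Lemma
\ref{lem:stab},
\[
\lambda^2\rho^2(\tilde T_{N_j},T_0)\ge\norm{\tilde T_{N_j}-T_0}^2_{L^2(Q)}
\ge c^22^{-j}h_j^{2m}\delta_j .
\]
On the event $\delta_j\ge1/8$ we obtain
$N_j^a\rho(\tilde T_{N_j},T_0)\gtrsim2^{(a(2m+d)-m)j^2-(m+1/2)j}$. This tends to
infinity for every $a>m/(2m+d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:param}]
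Keep $b$, $\ell_i$ and $\xi_i$ from the proof of Theorem \ref{thm:rate}, and put
\[
F_i^x(y)=p_{\mu_i}(x)\ell_i(x,y),\qquad q^x(y)=\kappa\norm{y-T_0(x)}^2 .
\]
Then $F_i(T)=\int F_i^x(T(x))\diff Q(x)$. Inequality \eqref{basic} did not use
smoothness, and it gives
\[
q(\hat T_N)\le\int\sup_{\norm{y}\le b}
\Big\{\frac1N\sum_{i=1}^N(\E F_i^x-F_i^x)(y)-q^x(y)\Big\}\diff Q(x).
\]
For $Q$-almost every $x$, apply Lemma \ref{lem:compare} with
$G_i(y)=p_{\mu_i}(x)\langle\xi_i,y-T_0(x)\rangle$. After completing the square
in $y$, we find that the expected supremum is at most
\[
\frac1{4\kappa}\E\Big\lVert\frac2N\sum_{i=1}^Np_{\mu_i}(x)\xi_i\Big\rVert^2
=\frac{d\tau^2\,\E p_\mu(x)^2}{\kappa N}.
\]
Integrating over $x$ yields
$\E\norm{\hat T_N-T_0}^2_{L^2(Q)}\le d\tau^2\chi/(\kappa^2N)$.
\end{proof}

\end{document}
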